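# Nonparametric Covariate Adjustment in Differential Network Analysis: A Chi-Squared Test and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hudson and Shojaie (2020) test whether an edge of a high-dimensional network differs between two groups after adjustment for covariates. Their test requires every edge to lie in the span of a known, fixed basis of the covariates, and it requires a sparse inverse Hessian. We remove both requirements for pairwise exponential family models with continuous nodes. When the edges are Hölder functions of the covariates, we construct a Wald statistic whose null distribution is asymptotically chi-squared with growing degrees of freedom. We also determine the smallest detectable difference between the groups, including logarithmic factors, with matching lower bounds in the Gaussian model. The answer depends on whether a node's neighbors can change with the covariates. If they cannot, a network with $p$ nodes and degree $s$ can be tested from $n$ observations at the same rate as a two-node network if and only if $s\lesssim\sqrt{n/\log p}$. If they can, the threshold is polynomially smaller and depends on the smoothness.

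## 1 Introduction

Two groups of patients can have different gene networks simply because they differ in age or in another covariate that affects the network. A meaningful comparison should therefore be made at equal values of the covariates.

Hudson and Shojaie [7] formalized this idea. They represent each edge as a function of the covariates and test whether the function is the same in both groups. Their main result is that a Wald statistic built from de-biased group LASSO or score matching estimates is asymptotically chi-squared. The derivation assumes that all edge functions lie in a known space of fixed dimension, that each node has few neighbors, and that the inverse Hessian of the loss is sparse.

The first assumption matters in practice. In their Table 1, fitting a linear basis to cubic edge functions gives type-I error rates between .315 and .358 at nominal level .05. They leave a nonparametric treatment as an open direction.

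In this paper, we give such a treatment and establish its optimality. Suppose there are $q$ covariates, the edges have smoothness $\gamma>q/2$, and the two nodes of interest have degree at most $s$. Under the conditions of Sections 2 and 5, the smallest detectable $L^2$ distance between the two groups' edge functions has the following order.

| Neighbors of the two nodes | Minimax separation | First term dominates if and only if |
|---|---|---|
| The same at all covariate values | $n^{-\frac{2\gamma}{4\gamma+q}}+\left(\frac{s\sqrt{\log p}}{n}\right)^{\frac{4\gamma}{4\gamma+q}}$ | $s\lesssim\sqrt{n/\log p}$ |
| Allowed to change with the covariates | $n^{-\frac{2\gamma}{4\gamma+q}}+\left(\frac{s\log p}{n}\right)^{\frac{2\gamma}{2\gamma+q}}$ | $s\lesssim n^{\frac{2\gamma}{4\gamma+q}}/\log p$ |

The first term is the classical nonparametric testing rate [10], which is unavoidable even when $p=2$. The covariate densities may be unknown, discontinuous, and different in the two groups. When a fixed basis of dimension $d$ is correct, our statistic has the same $\chi^2_d$ limit as in [7].

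Several lines of work are closely related. Without covariates, differential edge tests are available for Gaussian models [21] and more general Markov networks [15]. Yu, Gupta and Kolar [23] develop score matching inference when the inverse Hessian is sparse or has columns of bounded $\ell_1$ norm. For one group and a scalar covariate, Wang and Kolar [20] construct pointwise confidence intervals under a fixed graph. Lu, Kolar and Liu [17] test edge presence, pointwise and uniformly, in a nonparanormal model whose graph may change. We know of no earlier determination of the separation rate for the problem studied here.

Our construction uses several existing ideas. In the Gaussian case, our pseudo-outcome is the summand of the de-sparsified estimator of Janková and van de Geer [11]. Its general form comes from a second-order Stein identity; see [12] for such identities. Regression on pseudo-outcomes with a product bias follows Kennedy [13], and fitting two undersmoothed nuisance functions on separate samples is due to Newey and Robins [18]. The exponent $4\gamma/(4\gamma+q)$ and the factor $\sqrt{\log p}$ arise, for $q=1$, in sparse additive signal detection [9, 16]. Our lower bounds combine priors from that literature with the covariance perturbations of [2, 19]. The main additional device is a neighbor selection rule whose squared omitted signal is as small as this *detection* boundary, measured in $L^2$ over the covariates.

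Section 2 introduces the model and the pseudo-outcome. Section 3 defines the test, and Section 4 gives the score matching estimators it uses. Section 5 contains the main theorems, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Overview of the Framework

### 2.1 Differential Connectivity without a Fixed Basis

For $g\in\{\mathrm I,\mathrm{II}\}$, we observe $n^g$ independent copies of $(X^g,W^g)$. The groups are independent, and $n\le n^g\le Kn$ for a constant $K$. The covariates take values in $[0,1]^q$, and each of the $p$ nodes takes values in an open interval. As in [7], the conditional density has the pairwise form

$$
f^g(x\mid w)\propto\exp\Big\{\sum_{l\le l'}\eta^g_{ll'}(w)\psi_{ll'}(x_l,x_{l'})+\sum_l\theta^g_l(w)^\top\zeta_l(x_l,w)\Big\}.
$$

The functions $\psi_{ll'}$ and $\zeta_l$ are known and twice continuously differentiable in $x$, and $\zeta_l$ has fixed dimension. Fix nodes $j<k$, and write $\eta^g=\eta^g_{jk}$ and $\Delta=\eta^{\mathrm I}-\eta^{\mathrm{II}}$. The null hypothesis is $\Delta=0$.

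We omit $g$ when discussing one group. Write $\partial_l=\partial/\partial x_l$, and let $\mathbb E_w$ denote expectation given $W=w$. The score of node $l$ is

$$
\sigma_l(x,w)=\partial_l\log f(x\mid w)=t_l(x,w)^\top\beta_l(w),
$$

where $\beta_l$ lists $\theta_l$ and the functions $\eta_{ll'}$ involving node $l$, and $t_l$ is known.

We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_{L^2}$ for the Lebesgue norm on $[0,1]^q$. Set

$$
L=\log(p\vee n),\qquad \|x\|_{(s)}=\|x\|+\|x\|_1/\sqrt s,\qquad d_0=\lceil\gamma\rceil-1.
$$

A vector function is *$\gamma$-smooth* if its partial derivatives of orders $0,\dots,d_0$ have Euclidean norm at most $K$, and those of order $d_0$ are $(\gamma-d_0)$-Hölder in that norm with constant $K$. Throughout, $q$ and $\gamma>q/2$ are fixed.

**Definition 1 (Network classes).** Each requirement applies to both groups and to $l\in\{j,k\}$.

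- *Varying neighbors, $\mathcal V$.* The function $\beta_l$ is $\gamma$-smooth, and $\beta_l(w)$ has at most $s$ nonzero entries for each $w$.
- *Fixed neighbors, $\mathcal F$.* The function $\beta_l$ is $\gamma$-smooth, and its entries vanish outside a set $S_l^*$ of size at most $s$. This set may depend on the group.
- *Parametric, $\mathcal P$.* We have $\beta_l(w)=B_l\phi(w)$, where $\phi$ is a known, bounded, orthonormal basis of fixed dimension $d$, the matrix $B_l$ has at most $s$ nonzero rows, and $\|B_l\|\le K$.

Class $\mathcal P$ corresponds to the model in [7]. For $\mathcal V$ and $\mathcal F$, we let $\phi$ be an orthonormal basis of the polynomials of degree at most $d_0$ on $[0,1]^q$, and again write $d$ for its dimension.

All limits are taken as $n\to\infty$, with $1\le s\le p$ and $sL=o(n)$. For $\mathcal F$, we also assume $L=n^{o(1)}$ and $s\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Define

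$$
\rho_{\mathcal V}=n^{-\frac{2\gamma}{4\gamma+q}}+\Big(\frac{sL}{n}\Big)^{\frac{2\gamma}{2\gamma+q}},\qquad
\rho_{\mathcal F}=n^{-\frac{2\gamma}{4\gamma+q}}+\Big(\frac{s\sqrt L}{n}\Big)^{\frac{4\gamma}{4\gamma+q}}.
$$

Constants $c,C>0$ may change between appearances. They do not depend on $n,p,s$ or on the distribution within a class.

### 2.2 A Pseudo-Outcome for an Edge

Choose a continuously differentiable weight $v\ge0$, as in generalized score matching [8, 22], and a twice continuously differentiable function $\omega(x_j,x_k)$. Define the following functions of $(X,W)$:

$$
V_l=v(x_l)^{1/2}t_l,\quad U_l=\partial_l\{v(x_l)t_l\},\quad A_j=\partial_k(\omega t_j),\quad A_k=\partial_j(\omega t_k),\quad D=\omega\,\partial_j\partial_k\psi_{jk}.
$$

The choice $\omega=v(x_j)v(x_k)\partial_j\partial_k\psi_{jk}$, when smooth enough, makes $D$ non-negative. For candidate functions $\hat\beta=(\hat\beta_j,\hat\beta_k)$, evaluated at $W$, the pseudo-outcome is

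$$
Y(\hat\beta)=\partial_j\partial_k\omega+A_j^\top\hat\beta_j+A_k^\top\hat\beta_k+\omega\,(t_j^\top\hat\beta_j)(t_k^\top\hat\beta_k).
$$

The following conditions are included in the definition of all three classes.

**Assumption 1.** In each group, for $l\in\{j,k\}$ and every $w$:

(a) The density of $W$ lies between $1/K$ and $K$.

(b) The integration by parts identity $\mathbb E_w[\partial_i u+u\sigma_i]=0$ holds when $(i,u)$ is $(l,v(x_l)t_l)$, $(k,\omega t_j)$, $(j,\omega t_k)$ or $(j,\partial_k\omega)$.

(c) Given $W=w$, for every unit vector $y$ with at most $s$ nonzero entries, $y^\top V_l$ has sub-Gaussian norm at most $K$. The variables $y^\top U_l$, $y^\top A_l$, $D$ and $\partial_j\partial_k\omega$ have sub-exponential norm at most $K$. Also, $|\omega|\le K\{v(x_j)v(x_k)\}^{1/2}$.

(d) We have $\mathbb E_w[V_lV_l^\top]\succeq I/K$, $\ \mathbb E_wD\ge1/K$, and $\mathbb E_w\{Y(\beta)-D\eta(w)\}^2\ge1/K$.

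**Lemma 1.** *For deterministic $\hat\beta$,*

$$
\mathbb E_wY(\hat\beta)=\eta(w)\,\mathbb E_wD+\delta(w),\qquad
\delta(w)=\mathbb E_w\big[\omega\,\{t_j^\top(\hat\beta_j-\beta_j)\}\{t_k^\top(\hat\beta_k-\beta_k)\}\big].
$$

*Moreover, $|\delta(w)|\le C\|\hat\beta_j(w)-\beta_j(w)\|_{(s)}\|\hat\beta_k(w)-\beta_k(w)\|_{(s)}$.*

The bias is a product of the errors in the two scores, so no inverse Hessian has to be estimated.

As a working example, let $X\mid W=w\sim N(0,\Theta(w)^{-1})$, and take $v=1$ and $\omega=-1$. Then $t_l=-x$, the vector $\beta_l$ is row $l$ of $\Theta$, $\eta=\Theta_{jk}$, and

$$
D=1,\qquad Y(\hat\beta)=\hat\beta_{j,k}+\hat\beta_{k,j}-(X^\top\hat\beta_j)(X^\top\hat\beta_k).
$$

The vectors $U_l$ and $A_l$ are signed coordinate vectors, and $\operatorname{Var}_wY(\beta)=\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2$. Conditions (b)–(d) therefore hold whenever the eigenvalues of $\Theta(w)$ are bounded away from zero and infinity.

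## 3 Covariate-Adjusted Testing Using Local Wald Statistics

Split each group into a training half, which supplies $\hat\beta$, and a testing half. Partition $[0,1]^q$ into $M=h^{-q}$ cubes of side $h$, called cells. For a cell $Q$ with lower corner $w_Q$, let $\phi_Q(w)=\phi\{(w-w_Q)/h\}$.

For each group and cell, write $\phi_i=\phi_Q(W_i)$ and $Y_i=Y_i(\hat\beta)$. With sums over that group's testing observations in $Q$, define

$$
\hat G=\sum_iD_i\phi_i\phi_i^\top,\qquad
\hat\alpha_Q=\hat G^{-1}\sum_i\phi_iY_i,\qquad
\hat\Omega_Q=\hat G^{-1}\Big\{\sum_i(Y_i-D_i\phi_i^\top\hat\alpha_Q)^2\phi_i\phi_i^\top\Big\}\hat G^{-1}.
$$

The test statistic is

$$
T=\sum_Q(\hat\alpha_Q^{\mathrm I}-\hat\alpha_Q^{\mathrm{II}})^\top(\hat\Omega_Q^{\mathrm I}+\hat\Omega_Q^{\mathrm{II}})^{-1}(\hat\alpha_Q^{\mathrm I}-\hat\alpha_Q^{\mathrm{II}}).
$$

Here and below, an inverse or minimizer that does not exist is set to zero. With $M=1$, the statistic has the form used in [7]. Letting the dimension of such a statistic grow is a classical approach to specification testing [6].

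The next result shows that only the $L^2$ norm of the bias needs to be small at a fast rate.

**Proposition 1.** *Consider any sequence of distributions in one of the three classes, and let $M=o(n^{2/3})$. Suppose that $\hat\beta$ is deterministic and that $\sup_w\|\hat\beta_l^g(w)-\beta_l^g(w)\|_{(s)}\to0$ for both nodes and groups. Suppose also that, on every cell, each $\eta^g$ is within $a_n\to0$ of the span of $\phi_Q$ in supremum norm. Put $\nu_n=a_n+\|\delta^{\mathrm I}\|_{L^2}+\|\delta^{\mathrm{II}}\|_{L^2}$.*

*(i) If $\Delta=0$ and $n\nu_n^2=o(\sqrt M)$, then $\sup_t|P(T\le t)-P(\chi^2_{Md}\le t)|\to0$.*

*(ii) For every $\kappa\in(0,1)$, there is a constant $C_\kappa$ such that, with probability at least $1-\kappa-o(1)$,*

$$
cn\|\Delta\|_{L^2}^2-Cn\nu_n^2-C_\kappa\sqrt M\ \le\ T-Md\ \le\ Cn\|\Delta\|_{L^2}^2+Cn\nu_n^2+C_\kappa\sqrt M.
$$

## 4 Estimation of the Scores Using Local Score Matching

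For training, we use a second partition into $m=b^{-q}$ cells of side $b$, with $\phi_Q$ rescaled accordingly. Put $N=n/m$. For a node $l$, a subsample and a cell $Q$, the local score matching loss is

$$
\mathcal L_Q(B)=\operatorname*{average}_{i:\,W_i\in Q}\Big[\tfrac12\{V_{l,i}^\top B\phi_Q(W_i)\}^2+U_{l,i}^\top B\phi_Q(W_i)\Big].
$$

A fitted matrix $\hat B_Q$ gives the estimate $\hat\beta_l(w)=\hat B_Q\phi_Q(w)$ for $w\in Q$.

### 4.1 Neighbors That Vary with the Covariates

For $\mathcal V$, take $b\asymp(sL/n)^{1/(2\gamma+q)}$. For $\mathcal P$, take $b=1$. Using the whole training half, let

$$
\hat B_Q\in\arg\min_B\ \mathcal L_Q(B)+\lambda\|B\|_1,\qquad\lambda=C_1\sqrt{L/N},
$$

where $C_1$ is a sufficiently large constant.

**Proposition 2.** *With probability tending to one, uniformly over the class, $\sup_w\|\hat\beta_l(w)-\beta_l(w)\|_{(s)}\le C\sqrt{sL/N}$. Consequently, $\sup_w|\delta(w)|$ is at most $C\rho_{\mathcal V}$ on $\mathcal V$ and at most $CsL/n$ on $\mathcal P$.*

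### 4.2 Neighbors That Are Fixed

When the neighbors are fixed, evidence about them can be pooled across cells. Set

$$
\bar s=s\vee\sqrt{n/L},\qquad b\asymp(\bar s\sqrt L/n)^{2/(4\gamma+q)},\qquad\tau=\bar s/N,
$$

and divide the training half into four folds of nearly equal size. Let $\hat B^J_{Q,a}$ minimize the unpenalized loss on fold $a$ among matrices whose nonzero rows lie in $J$.

For $S\subseteq J$, we estimate the squared signal that $S$ omits from cell $Q$ by

$$
\hat{\mathcal E}_Q(S,J)=\sum_{i\in J\setminus S}\big\langle\operatorname{row}_i\hat B^J_{Q,1},\ \operatorname{row}_i\hat B^J_{Q,2}\big\rangle.
$$

For each node $l\in\{j,k\}$, select

$$
\hat S_l\in\arg\min_{|S|\le s}\ \max_{J\supseteq S,\ |J|\le2s}\ \frac1m\sum_Q\big(|\hat{\mathcal E}_Q(S,J)|\wedge\tau\big)^2.\tag{1}
$$

Truncation at $\tau$ prevents the maximum over $J$ from exploiting noise in a few cells. Finally, estimate $\beta_j$ using $\hat B^{\hat S_j}_{Q,3}$ and $\beta_k$ using $\hat B^{\hat S_k}_{Q,4}$.

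**Proposition 3.** *With probability tending to one, uniformly over $\mathcal F$,*

$$
\sup_w\|\hat\beta_l(w)-\beta_l(w)\|_{(s)}\le C\sqrt\tau\to0
\qquad\text{and}\qquad
\|\delta\|_{L^2}\le C\rho_{\mathcal F}.
$$

Multiplying the two error bounds would give only $\|\delta\|_{L^2}\le C\tau$, which is polynomially larger than $\rho_{\mathcal F}$. The gain comes from the selection rule and from the independence of the two final fits.

## 5 Calibration, Power and Optimality

In the following results, $T$ uses the estimator that Section 4 assigns to the class in question.

**Theorem 1 (Chi-squared calibration).** *Let $\mathcal C$ be $\mathcal V$ or $\mathcal F$. Choose $M$ so that $M=o(n^{2/3})$ and $n\rho_{\mathcal C}^2=o(\sqrt M)$. Then, uniformly over distributions in $\mathcal C$ with $\Delta=0$,*

$$
\sup_t\big|P(T\le t)-P(\chi^2_{Md}\le t)\big|\to0.
$$

*At any fixed level, the test based on $\chi^2_{Md}$ quantiles has power tending to one whenever $n\|\Delta\|_{L^2}^2/\sqrt M\to\infty$. Both conclusions also hold on $\mathcal P$ with $M=1$, provided $sL=o(\sqrt n)$.*

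A suitable $M$ exists whenever $\rho_{\mathcal C}=o(n^{-1/3})$. In that range, $M$ can be chosen to detect any prescribed separation of larger order than $\rho_{\mathcal C}$. A different critical value attains $\rho_{\mathcal C}$ itself, without this restriction.

**Theorem 2 (Upper bound).** *Let $\mathcal C$ be $\mathcal V$ or $\mathcal F$, and take $M\asymp n^{2q/(4\gamma+q)}$. For every $\kappa\in(0,1)$, there are constants $C'_\kappa$ and $C''_\kappa$ with the following property. Uniformly over $\mathcal C$, the test that rejects when*

$$
T>Md+C'_\kappa\,n\rho_{\mathcal C}^2
$$

*has type-I error at most $\kappa+o(1)$, and has power at least $1-\kappa-o(1)$ when $\|\Delta\|_{L^2}\ge C''_\kappa\rho_{\mathcal C}$.*

**Theorem 3 (Lower bound).** *Consider the Gaussian model, with $K$ larger than an absolute constant. Suppose that $s\ge3$ and $p\ge(ns)^{1+\epsilon}$ for a fixed $\epsilon>0$. Let $\mathcal C$ be $\mathcal V$ or $\mathcal F$. For every $\kappa\in(0,1)$, there is $c_\kappa>0$ such that*

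$$
\liminf_{n\to\infty}\ \inf_\varphi\Big\{\sup_{\mathcal C:\ \Delta=0}\mathbb E\varphi+\sup_{\mathcal C:\ \|\Delta\|_{L^2}\ge c_\kappa\rho_{\mathcal C}}\mathbb E(1-\varphi)\Big\}\ge1-\kappa,
$$

*where the infimum is over all tests. This remains true if the covariates are known to be uniform.*

Theorems 2 and 3 identify $\rho_{\mathcal V}$ and $\rho_{\mathcal F}$ as the minimax separation rates. Comparing the two terms in each rate gives the thresholds in Section 1.

For example, with one covariate and Lipschitz edges, the two-node rate is $n^{-2/5}$. It is attainable up to $s\asymp\sqrt{n/\log p}$ when the neighbors are fixed, but only up to $s\asymp n^{2/5}/\log p$ when they vary. The first threshold exceeds the familiar threshold $\sqrt n/\log p$ for root-$n$ inference [2, 19], which is possible because the target rate is slower.

## 6 Discussion

Covariate-adjusted differential network analysis can be carried out without a correct finite basis or a sparse inverse Hessian. Its difficulty is governed by how much signal can be hidden in the other edges at the two nodes. More can be hidden when those edges are allowed to move as the covariates change.

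The results have several limits. The procedures are tuned using $s$, $\gamma$ and $K$, and we do not address adaptation or the constant-factor cost of sample splitting. We treat continuous nodes and $\gamma>q/2$, and the lower bound requires $p\ge(ns)^{1+\epsilon}$. The estimator of Section 4.1 solves convex problems and also applies to $\mathcal F\subseteq\mathcal V$, but the selection rule (1) is an exhaustive search. We do not know whether $\rho_{\mathcal F}$ is attainable in polynomial time for all $s$. We have not studied finite-sample performance.

# Appendix

All arguments apply along arbitrary sequences of distributions in the relevant class, which gives uniformity.

In every partition used for estimation or testing, the expected cell counts are of larger order than $\log n$. By Chernoff's bound, all counts are within a factor of two of their means with probability tending to one. In Appendices A and B, we condition on cell memberships with this property. Observations then remain independent, and those in one group and cell are identically distributed. We write $\mathbb E_Q$ for expectation under that distribution.

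Splitting a vector $x$ into blocks of $s$ coordinates, in decreasing order of magnitude, gives

$$
x=\sum_ix_i,\qquad\text{each }x_i\text{ is }s\text{-sparse},\qquad\sum_i\|x_i\|\le\|x\|_{(s)}.\tag{2}
$$

Thus Assumption 1(c) extends to arbitrary $y$, with $K$ replaced by $K\|y\|_{(s)}$. For vectors with $O(s)$ nonzero entries, $\|x\|_{(s)}\le C\|x\|$.

## A The Test Statistic

### A.1 Proof of Lemma 1

Write $\hat\sigma_l=t_l^\top\hat\beta_l$. Assumption 1(b) gives

$$
\mathbb E_w[A_j^\top\hat\beta_j]=-\mathbb E_w[\omega\hat\sigma_j\sigma_k],\qquad
\mathbb E_w[A_k^\top\hat\beta_k]=-\mathbb E_w[\omega\sigma_j\hat\sigma_k].
$$

Since $\omega\,\partial_k\sigma_j=\eta D$, it also gives

$$
\mathbb E_w[\partial_j\partial_k\omega]=-\mathbb E_w[\sigma_j\partial_k\omega]
=-\mathbb E_w[\partial_k(\omega\sigma_j)]+\eta\,\mathbb E_wD
=\mathbb E_w[\omega\sigma_j\sigma_k]+\eta\,\mathbb E_wD.
$$

Adding these three identities and $\mathbb E_w[\omega\hat\sigma_j\hat\sigma_k]$ proves the formula. The bound on $\delta$ follows from Cauchy–Schwarz, Assumption 1(c) and (2). ∎

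### A.2 Proof of Proposition 1

In this proof only, $N=n/M$.

*Population quantities.* For one group and cell, define

$$
G=\mathbb E_Q[D\phi_Q\phi_Q^\top],\qquad\bar\alpha_Q=G^{-1}\mathbb E_Q[\phi_QY],\qquad\varepsilon=Y-D\phi_Q^\top\bar\alpha_Q.
$$

The eigenvalues of $G$ lie in $[c,C]$, and $\mathbb E_Q[\varepsilon\phi_Q]=0$. If $|\eta-\phi_Q^\top\alpha|\le a_n$ on $Q$, Lemma 1 yields

$$
\bar\alpha_Q-\alpha=G^{-1}\mathbb E_Q\big[\phi_Q\{D(\eta-\phi_Q^\top\alpha)+\delta\}\big].
$$

Consequently,

$$
\sup_{w\in Q}|\phi_Q(w)^\top\bar\alpha_Q-\eta(w)|\le C\Big\{a_n+\Big(M\int_Q\delta^2\Big)^{1/2}\Big\}.\tag{3}
$$

By Lemma 1, the right side tends to zero uniformly in $Q$. Hence $\varepsilon-\{Y(\beta)-D\eta\}$ tends to zero in conditional mean square, uniformly in $w$. By Assumption 1, $\varepsilon$ has bounded sub-exponential norm, and $\mathbb E_Q[\varepsilon^2\phi_Q\phi_Q^\top]$ has eigenvalues in $[c,C]$.

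Let $N_Q^g$ be the cell counts. Define

$$
\Omega_Q=\sum_g\frac{1}{N_Q^g}\big(G^{-1}\mathbb E_Q[\varepsilon^2\phi_Q\phi_Q^\top]G^{-1}\big)^g,\qquad
\mu_Q=\bar\alpha_Q^{\mathrm I}-\bar\alpha_Q^{\mathrm{II}},\qquad
\Lambda=\sum_Q\mu_Q^\top\Omega_Q^{-1}\mu_Q.
$$

The eigenvalues of $\Omega_Q$ are of order $1/N$. Orthonormality of $\phi$ and (3) therefore imply

$$
cn\|\Delta\|_{L^2}^2-Cn\nu_n^2\le\Lambda\le Cn\|\Delta\|_{L^2}^2+Cn\nu_n^2.\tag{4}
$$

*Expansion.* Let $\xi_Q$ collect, for both groups, the centered cell averages of all entries of

$$
\varepsilon\phi_Q,\quad D\phi_Q^{\otimes2},\quad\varepsilon^2\phi_Q^{\otimes2},\quad\varepsilon D\phi_Q^{\otimes3},\quad D^2\phi_Q^{\otimes4}.
$$

This vector has fixed dimension, and its summands have bounded moments of every fixed order. Thus $\mathbb E\|\xi_Q\|^i\le CN^{-i/2}$ for $i\le6$. By independence and centering, any product of three coordinates has expectation $O(N^{-2})$.

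Put $u_Q=\hat\alpha_Q^{\mathrm I}-\hat\alpha_Q^{\mathrm{II}}-\mu_Q$ and $\tilde\Omega_Q=\hat\Omega_Q^{\mathrm I}+\hat\Omega_Q^{\mathrm{II}}$. In each group,

$$
\hat\alpha_Q-\bar\alpha_Q=\hat G^{-1}\sum_i\varepsilon_i\phi_i,\qquad
Y_i-D_i\phi_i^\top\hat\alpha_Q=\varepsilon_i-D_i\phi_i^\top(\hat\alpha_Q-\bar\alpha_Q).
$$

It follows that $u_Q$ and $(N\tilde\Omega_Q)^{-1}$ are rational functions of $\xi_Q$. On a fixed small ball $\|\xi_Q\|\le c$, their derivatives up to order four are uniformly bounded, and $\Omega_Q/2\preceq\tilde\Omega_Q\preceq2\Omega_Q$. All $\xi_Q$ lie in this ball except with probability $O(M/N^3)=o(1)$.

At $\xi_Q=0$, we have $u_Q=0$ and $\tilde\Omega_Q=\Omega_Q$. The linear part $\ell_Q$ of $u_Q$ has mean zero and covariance $\Omega_Q$. On the ball, Taylor's theorem gives

$$
u_Q^\top\tilde\Omega_Q^{-1}u_Q=\ell_Q^\top\Omega_Q^{-1}\ell_Q+NP_Q(\xi_Q)+O(N\|\xi_Q\|^4),
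$$

where $P_Q$ is a homogeneous cubic with bounded coefficients. The variable $NP_Q(\xi_Q)$ has mean and variance $O(1/N)$, and $\mathbb E[N\|\xi_Q\|^4]=O(1/N)$. Summing over independent cells,

$$
\sum_Qu_Q^\top\tilde\Omega_Q^{-1}u_Q=T_0+O_P\big(M/N+\sqrt{M/N}\big),\qquad T_0=\sum_Q\ell_Q^\top\Omega_Q^{-1}\ell_Q.
$$

The error is $o_P(\sqrt M)$ because $\sqrt M/N=M^{3/2}/n\to0$.

For the cross term,

$$
\sum_Q\mu_Q^\top\tilde\Omega_Q^{-1}u_Q=\sum_Q\mu_Q^\top\Omega_Q^{-1}\ell_Q+O\Big(N\sum_Q\|\mu_Q\|\|\xi_Q\|^2\Big).
$$

The first sum on the right has mean zero and variance $\Lambda$. The bound on the remainder has expectation at most $C\sum_Q\|\mu_Q\|\le C\sqrt{M\Lambda/N}\le C\Lambda^{1/2}M^{1/4}$. Hence, with probability tending to one,

$$
T=T_0+\hat\Lambda+R_n+o_P(\sqrt M),\qquad\Lambda/2\le\hat\Lambda\le2\Lambda,\tag{5}
$$

where $\hat\Lambda=\sum_Q\mu_Q^\top\tilde\Omega_Q^{-1}\mu_Q$ and $R_n$ is a variable with $\mathbb E|R_n|\le C\Lambda^{1/2}M^{1/4}$.

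*Conclusion.* The summands of $T_0$ are independent, with mean $d$, variance $2d+O(1/N)$ and bounded third moment. If $M\to\infty$, Lyapunov's theorem shows that $(T_0-Md)/\sqrt{2Md}$ is asymptotically standard normal, as is the standardized $\chi^2_{Md}$ variable. If $M$ is constant, the multivariate central limit theorem gives $T_0\Rightarrow\chi^2_{Md}$. Every subsequence has a further subsequence of one of these two types, and both limits are continuous.

Under the hypotheses of (i), inequality (4) gives $\Lambda=o(\sqrt M)$. Then $T=T_0+o_P(\sqrt M)$, which proves (i).

For (ii), apply Chebyshev's inequality to $T_0$ and Markov's inequality to $R_n$. Since $x\Lambda^{1/2}M^{1/4}\le\Lambda/4+x^2\sqrt M$, equation (5) implies

$$
\Lambda/4-C_\kappa\sqrt M\le T-Md\le3\Lambda+C_\kappa\sqrt M
$$

with probability at least $1-\kappa-o(1)$. Now use (4). ∎

### A.3 Proofs of Theorems 1 and 2

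Condition on training data satisfying the conclusion of Proposition 2 or 3. On $\mathcal V$ and $\mathcal F$, Taylor's theorem allows $a_n=Ch^\gamma$.

In both theorems, $M\ge cn^{2q/(4\gamma+q)}$. In Theorem 1, this follows from $n\rho_{\mathcal C}^2=o(\sqrt M)$. Hence $h^\gamma\le Cn^{-2\gamma/(4\gamma+q)}$, and $\nu_n\le C\rho_{\mathcal C}$. On $\mathcal P$ with $M=1$, we have $a_n=0$ and $\nu_n\le CsL/n$.

Theorem 1 now follows from Proposition 1. For its power statement, note that a fixed-level quantile of $\chi^2_{Md}$ is $Md+O(\sqrt M)$, and that $\kappa$ in part (ii) is arbitrary.

In Theorem 2, $\gamma>q/2$ ensures $M=o(n^{2/3})$, and $\sqrt M\le Cn\rho_{\mathcal C}^2$. The upper bound in Proposition 1(ii) determines $C'_\kappa$. The lower bound then determines $C''_\kappa$. ∎

## B Local Score Matching Estimators

### B.1 Approximation and Concentration

We omit the node index where possible.

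**Lemma 2.** *On $\mathcal V$, each training cell admits a matrix $B_Q^*$ with at most $s$ nonzero rows such that*

$$
\|B_Q^*\|\le C,\qquad\sup_{w\in Q}\|\beta(w)-B_Q^*\phi_Q(w)\|_{(s)}\le Cb^\gamma.
$$

*On $\mathcal F$, its nonzero rows lie in $S^*$.*

*Proof.* Let $B_Q^*\phi_Q$ be the Taylor polynomial of $\beta$ of degree $d_0$ at the center $w_0$ of $Q$. It is bounded, and the remainder has Euclidean norm at most $Cb^\gamma$.

For each coordinate whose Taylor polynomial is nonzero, take its nonzero homogeneous part of lowest degree. There is a direction $y$ at which none of these finitely many polynomials vanishes. At $w_0+ty$, the remainder is $O(t^\gamma)=o(t^{d_0})$, so all these coordinates of $\beta$ are nonzero for small $t>0$. There can therefore be at most $s$ of them. The remainder is then $2s$-sparse at every point, which gives the stated bound. The last claim is immediate. ∎

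On $\mathcal P$, take $B_Q^*=B_l$ and replace $b^\gamma$ by zero in what follows.

Let $\hat H$ be the Hessian of $\mathcal L_Q$, and let $H=\mathbb E_Q\hat H$. Assumption 1 gives $H\succeq cI$. For deterministic $B$ with $\|B\|_{(s)}\le C$, split the gradient into its mean and its centered part:

$$
\nabla\mathcal L_Q(B)=\mu(B)+\xi(B).
$$

Since $\mathbb E_w[U+VV^\top\beta]=0$ by Assumption 1(b), every matrix $x$ satisfies

$$
|\langle x,\mu(B)\rangle|=\big|\mathbb E_Q[(V^\top x\phi_Q)\,V^\top(B\phi_Q-\beta)]\big|\le C\|x\|_{(s)}\big(b^\gamma+\|B-B_Q^*\|_{(s)}\big).\tag{6}
$$

Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality [3, Theorem 2.8.1] therefore shows that, for deterministic $x,y$ and $1\le u\le N$, each of the bounds

$$
|\langle x,\xi(B)\rangle|\le C\|x\|_{(s)}\sqrt{u/N},\qquad
|\langle x,(\hat H-H)y\rangle|\le C\|x\|_{(s)}\|y\|_{(s)}\sqrt{u/N}\tag{7}
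$$

holds with probability at least $1-2e^{-u}$.

We also use standard nets [3, Chapter 4]. The unit sphere in $\mathbb R^i$ has a $1/4$-net with at most $9^i$ points, and the norm of a linear or bilinear form is at most twice its maximum over such nets.

### B.2 Proof of Proposition 2

We use the usual cone argument for the LASSO [1, 14]. Note that $sL/N\to0$ and that the approximation error is at most $C\sqrt{sL/N}$.

Apply the first bound in (7) to coordinate vectors with $u=CL$. Apply the second with $u=CsL$ to nets of $s$-sparse unit vectors, and extend it using (2). Together with (6), this shows that, with probability tending to one, all cells and all $x$ satisfy

$$
|\langle x,\nabla\mathcal L_Q(B_Q^*)\rangle|\le\tfrac\lambda2\big(\sqrt s\|x\|+\|x\|_1\big),\qquad
|\langle x,(\hat H-H)x\rangle|\le C\sqrt{sL/N}\,\|x\|_{(s)}^2,
$$

provided $C_1$ is large enough.

Suppose the penalized objective at $B_Q^*+x$ is no larger than at $B_Q^*$. Since $\|B_Q^*\|_1-\|B_Q^*+x\|_1\le2\sqrt{sd}\|x\|-\|x\|_1$, we obtain

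$$
\tfrac12\langle x,\hat Hx\rangle+\tfrac\lambda2\|x\|_1\le C\lambda\sqrt s\|x\|.
$$

As $\hat H\succeq0$, this implies $\|x\|_{(s)}\le C\|x\|$. For large $n$, it follows that $\langle x,\hat Hx\rangle\ge c\|x\|^2$, and hence $\|x\|_{(s)}\le C\lambda\sqrt s$. The sublevel set is thus compact, so a minimizer exists and obeys this bound. Lemmas 1 and 2 complete the proof. ∎

### B.3 Unpenalized Fits on Small Supports

For the rest of Appendix B, consider $\mathcal F$ and put $\rho=b^{2\gamma}\asymp\rho_{\mathcal F}$. The choice of $b$ gives

$$
\tau\asymp\rho\sqrt{m/L},\qquad n^c\le m\le Cn^{q/(4\gamma+q)}\le\bar s
$$

for large $n$. The last inequality uses $q/(4\gamma+q)<1/3$ and $\bar s\ge n^{1/2-o(1)}$. Also, $\rho m=b^{2\gamma-q}\le1$. Therefore

$$
\tau^2\le C\rho\to0,\qquad\tau/\rho\ge n^c,\qquad\tau^2L/m\asymp\rho^2,\qquad\bar s/N^2=\tau^2/\bar s=o(\rho^2).\tag{8}
$$

Let $\mathcal E_Q(J)$ be the sum of the squared norms of the rows of $B_Q^*$ outside $J$.

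**Lemma 3.** *Fix a fold, a cell and a set $J$ with $|J|\le2s$. We can write $\hat B_Q^J-B_Q^*=z+r$, where $z$ and $r$ have rows in $J\cup S^*$ and satisfy the following.*

*(i) On an event $\mathcal G$ of probability at least $1-4e^{-\bar s}$, we have $\|z\|\le C\sqrt\tau$ and $\|r\|^2\le C\{\rho+\mathcal E_Q(J)\}$.*

*(ii) For deterministic $x$ and $1\le u\le\bar s$, we have $P(|\langle x,z\rangle|>C\|x\|\sqrt{u/N})\le2e^{-u}$.*

*Proof.* Obtain $B$ from $B_Q^*$ by setting the rows outside $J$ to zero. Subscripts $J$ denote restriction to those rows. Define $z=-H_{JJ}^{-1}\xi(B)_J$. Then (ii) follows from (7).

Apply (7) with $u=C\bar s$ to nets in dimension at most $2sd$. With the probability stated in (i),

$$
\|\xi(B)_J\|\le C\sqrt\tau,\qquad\|\hat H_{JJ}-H_{JJ}\|_{\mathrm{op}}\le C\sqrt\tau.
$$

On this event, $\hat H_{JJ}\succeq cI$, and

$$
r=(B-B_Q^*)-\hat H_{JJ}^{-1}\mu(B)_J-(\hat H_{JJ}^{-1}-H_{JJ}^{-1})\xi(B)_J.
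$$

By (6), $\|r\|\le C\{\sqrt{\mathcal E_Q(J)}+\sqrt\rho+\tau\}$. Now use $\tau^2\le C\rho$. ∎

**Lemma 4.** *Let $(z_a,r_a,\mathcal G_a)$, $a=1,2$, be independent. Suppose that $z_a$ satisfies Lemma 3(ii), and that $\|z_a\|\le C\sqrt\tau$ and $\|r_a\|\le R$ on $\mathcal G_a$, for a deterministic $R$. Put $x_a=z_a+r_a$. If $\Gamma$ is a deterministic bilinear form of norm at most $C$, then for every $u\ge1$,*

$$
P\Big(\mathcal G_1\cap\mathcal G_2\cap\big\{|\Gamma(x_1,x_2)|>C(R^2+\sqrt{\bar su}/N)\big\}\Big)\le4e^{-u}.
$$

*Proof.* If $u>\bar s$, use the bound $|\Gamma(x_1,x_2)|\le C(R^2+\tau)$ on $\mathcal G_1\cap\mathcal G_2$. Otherwise, write

$$
\Gamma(x_1,x_2)=\Gamma(x_1,z_2)+\Gamma(z_1,r_2)+\Gamma(r_1,r_2).
$$

Apply Lemma 3(ii) to the first term conditionally on the first triple, and to the second term conditionally on the second triple. Except on an event of probability $4e^{-u}$, the sum is bounded on $\mathcal G_1\cap\mathcal G_2$ by $C\{(\sqrt\tau+R)\sqrt{u/N}+R^2\}$. Finally, $\sqrt{\tau u/N}=\sqrt{\bar su}/N$ and $R\sqrt{u/N}\le R^2+\sqrt{\bar su}/N$. ∎

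### B.4 Proof of Proposition 3

*Step 1: Uniform accuracy of the criterion.* Fix a pair $(S,J)$ appearing in (1) with $J\supseteq S^*$. Let $\Pi$ project onto the rows in $J\setminus S$, and let $x_a=\hat B^J_{Q,a}-B_Q^*$. Abbreviate $\mathcal E_Q=\mathcal E_Q(S)$ and $\hat{\mathcal E}_Q=\hat{\mathcal E}_Q(S,J)$. Then $\|\Pi B_Q^*\|^2=\mathcal E_Q$, $\mathcal E_Q(J)=0$, and

$$
\hat{\mathcal E}_Q-\mathcal E_Q=\langle\Pi B_Q^*,x_1+x_2\rangle+\langle\Pi x_1,x_2\rangle.
$$

For $1\le u\le\bar s$, Lemmas 3 and 4 show that, with probability at least $1-16e^{-u}$,

$$
\begin{aligned}
|\hat{\mathcal E}_Q-\mathcal E_Q|
&\le C\sqrt{\mathcal E_Q}\big(\sqrt\rho+\sqrt{u/N}\big)+C\big(\rho+\sqrt{\bar su}/N\big)\\
&\le\tfrac12\mathcal E_Q+C_2\big(\rho+\sqrt{\bar su}/N\big),
\end{aligned}
$$

where we take $C_2\ge1$. Define

$$
Z_Q=\tau\wedge\big(|\hat{\mathcal E}_Q-\mathcal E_Q|-\tfrac12\mathcal E_Q-C_2\rho\big)_+.
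$$

Because $Z_Q\le\bar s/N$, the bound $P(Z_Q>C_2\sqrt{\bar su}/N)\le16e^{-u}$ holds for *all* $u\ge1$. Hence $\mathbb E\exp(cN^2Z_Q^2/\bar s)\le e$ for a small constant $c$.

The cells are independent, and there are at most $e^{CsL}$ pairs $(S,J)$. Markov's inequality, a union bound and (8) show that, with probability tending to one, every pair with $J\supseteq S^*$ satisfies

$$
\frac1m\sum_QZ_Q^2\le C\frac{\bar s}{N^2}\Big(1+\frac{sL}{m}\Big)\le C\Big(\frac{\bar s}{N^2}+\frac{\tau^2L}{m}\Big)\le C\rho^2.\tag{9}
$$

*Step 2: The selected set.* If $S=S^*$, every admissible $J$ contains $S^*$, and $\mathcal E_Q=0$. Thus $|\hat{\mathcal E}_Q|\wedge\tau\le Z_Q+C_2\rho$. By (9), the minimum in (1) is at most $C\rho^2$.

Now take $S=\hat S$ and $J=\hat S\cup S^*$. The map $x\mapsto x\wedge\tau$ is increasing and subadditive on $[0,\infty)$, so

$$
(\mathcal E_Q/2)\wedge\tau\le(|\hat{\mathcal E}_Q|\wedge\tau)+C_2\rho+Z_Q.
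$$

Squaring and averaging gives

$$
\frac1m\sum_Q\{\mathcal E_Q(\hat S)\wedge\tau\}^2\le C\rho^2.\tag{10}
$$

*Step 3: Removing the truncation.* We show that (10) forces $\max_Q\mathcal E_Q(\hat S)\le\tau$ for large $n$. Let $y(w)$ be the subvector of $\beta(w)$ outside $\hat S$. By Lemma 2 and orthonormality,

$$
\Big|\sqrt{\mathcal E_Q(\hat S)}-\Big(m\int_Q\|y\|^2\Big)^{1/2}\Big|\le C\sqrt\rho=o(\sqrt\tau).\tag{11}
$$

Suppose that $\mathcal E_Q(\hat S)>\tau$ in some cell. Then $a=\max_w\|y(w)\|\ge\sqrt\tau/2$. Let $w_0$ attain this maximum, and put $y_0=\langle y,y(w_0)\rangle/a$. This scalar function is $\gamma$-smooth, is bounded in absolute value by $a\le K$, and equals $a$ at $w_0$.

Choose a cube in $[0,1]^q$ that contains $w_0$ and has side $\ell=ca^{1/\gamma}$. For small $c$, the Taylor polynomial of $y_0$ at $w_0$ is within $a/4$ of $y_0$ on this cube. It is therefore bounded by $5a/4$. By equivalence of norms on polynomials of fixed degree, its gradient is at most $Ca/\ell$. The polynomial is thus at least $3a/4$ on a subcube of side $c'\ell$, and $\|y\|\ge a/2$ there.

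By (8), $\ell/b\to\infty$. The subcube therefore contains at least $c(\tau/\rho)^{q/(2\gamma)}$ cells, each with $\mathcal E_Q(\hat S)\ge c\tau$ by (11). Inequality (10) now implies

$$
(\tau/\rho)^{q/(2\gamma)}\le Cm\rho^2/\tau^2\le CL.
$$

This contradicts $\tau/\rho\ge n^c$ and $L=n^{o(1)}$. We conclude that

$$
\max_Q\mathcal E_Q(\hat S)\le\tau,\qquad\frac1m\sum_Q\mathcal E_Q(\hat S)^2\le C\rho^2.\tag{12}
$$

*Step 4: The final fits.* Condition on folds 1 and 2, with (12) holding for both nodes. Let $\mathcal G$ be the intersection of the events in Lemma 3 over all cells and both final fits. Its probability is at least $1-8me^{-\bar s}\to1$. For $w\in Q$,

$$
\hat\beta_l(w)-\beta_l(w)=z_l\phi_Q(w)+\big\{r_l\phi_Q(w)+B^*_{l,Q}\phi_Q(w)-\beta_l(w)\big\}.
$$

Both terms are supported on $\hat S_l\cup S_l^*$. On $\mathcal G$, the first has norm at most $C\sqrt\tau$. The second has norm at most $R_Q$, where

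$$
R_Q^2=C\{\rho+\mathcal E_{j,Q}(\hat S_j)+\mathcal E_{k,Q}(\hat S_k)\}\le C\tau.
$$

This proves the first claim of the proposition.

The errors for $j$ and $k$ use different folds, so they are conditionally independent. On their supports, the bilinear form $(x,y)\mapsto\mathbb E_w[\omega(t_j^\top x)(t_k^\top y)]$ has norm at most $C$. Integrating the tail bound of Lemma 4 gives, uniformly in $Q$ and $w\in Q$,

$$
\mathbb E\big[(|\delta(w)|-CR_Q^2)_+^2\,\mathbf 1_{\mathcal G}\big]\le C\bar s/N^2=o(\rho^2).
$$

Integrate over $w$ and apply Markov's inequality. Since $m^{-1}\sum_QR_Q^4\le C\rho^2$ by (12), we obtain $\|\delta\|_{L^2}\le C\rho$ with probability tending to one. ∎

## C Proof of Theorem 3

Let the covariates be uniform. Under the null, take $X\sim N(0,I)$ in both groups. Under the alternative, change only group II, whose sample size we denote by $n'\asymp n$. Any test between the null and a mixture of alternatives has total error at least $1-\sqrt{\chi^2}/2$, where $\chi^2$ is the chi-squared divergence of the mixture from the null [5, Chapter 2]. It suffices to construct mixtures for which this divergence is small.

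### C.1 Construction of the Alternatives

For a unit vector $o$ and a function $a(w)\perp o$ with $t=\|a(w)\|\le1/2$, take the covariance $\Sigma=I+oa^\top+ao^\top$. Its eigenvalues lie in $[1/2,3/2]$, so Assumption 1 holds. Its inverse is

$$
\Theta=I+\frac{t^2oo^\top+aa^\top-oa^\top-ao^\top}{1-t^2}.\tag{13}
$$

Fix a nonzero smooth function $0\le\pi\le1$ with compact support in $(0,1)^q$. Let $\pi_Q$ be its rescaling to a cell of side $b$, and put $m=b^{-q}$. For a small constant $c_0$, set

$$
a(w)=c_0b^\gamma s_0^{-1/2}\sum_Q\pi_Q(w)u_Q,
$$

where each $u_Q\in\{0,\pm1\}^p$ has $s_0$ nonzero entries. With $e_l$ denoting coordinate vectors, we use three priors.

1. Take $o=e_j$, $s_0=1$ and $u_Q=\pm e_k$, with independent fair signs. Let $b\asymp n^{-2/(4\gamma+q)}$.
2. Take $o=(e_j+e_k)/\sqrt2$ and $s_0=s-2$. Give all $u_Q$ one common, uniformly random support outside $\{j,k\}$, with independent fair signs. Let $b\asymp(s\sqrt L/n)^{2/(4\gamma+q)}$.
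3. Take $o$ and $s_0$ as in prior 2. Draw these supports independently for different cells, and make all signs positive. Let $b\asymp(sL/n)^{1/(2\gamma+q)}$.

Derivatives of $a$ of order $i\le d_0+1$ have Euclidean norm at most $Cc_0b^{\gamma-i}$. Hence $a$ has Hölder norm at most $Cc_0$. By (13) and the product and chain rules, the same is true of rows $j$ and $k$ of $\Theta-I$. These rows are supported on $\{j,k\}\cup\operatorname{supp}a(w)$. For small $c_0$, priors 1 and 2 are therefore supported on $\mathcal F\subseteq\mathcal V$, and prior 3 on $\mathcal V$.

Under prior 1, $|\Theta_{jk}|=t/(1-t^2)$, so $\|\Delta\|_{L^2}\ge cc_0b^\gamma$. Under priors 2 and 3, $\Theta_{jk}=t^2/\{2(1-t^2)\}$, so $\|\Delta\|_{L^2}\ge cc_0^2b^{2\gamma}$. These are, respectively, the first term of both rates, the second term of $\rho_{\mathcal F}$, and the second term of $\rho_{\mathcal V}$. We use prior 2 only for $\mathcal F$, and prior 3 only for $\mathcal V$.

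### C.2 Bounds on the Divergence

Let $a$ and $a'$ be independent draws from a prior, and put $y=a^\top a'$. At each $w$, Gaussian integration gives

$$
\int\frac{f_\Sigma f_{\Sigma'}}{f_I}=\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-1/2}=(1-y)^{-1}.
$$

Indeed, $(\Sigma-I)(\Sigma'-I)=y\,oo^\top+aa'^\top$ has eigenvalues $y,y,0,\dots,0$. Since $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$,

$$
1+\chi^2\le\mathbb E\exp\Big\{n'\int(y+2y^2)\,dw\Big\}.\tag{14}
$$

Put $Z_Q=u_Q^\top u_Q'$, $\ \vartheta=c_0^2n'b^{2\gamma+q}/s_0$, $\ N'=n'b^q$ and $\bar\pi=\int\pi^2\le1$. Then

$$
n'\int_Qy=\bar\pi\vartheta Z_Q,\qquad n'\int_Qy^2\le\vartheta^2Z_Q^2/N'.
$$

The overlap $O$ of two independent uniform $s_0$-subsets of $p-2$ points is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable [4, Theorem 4]. Hence

$$
\mathbb Ee^{xO}\le\exp\{s_0^2e^x/(p-2)\},\qquad x\ge0.\tag{15}
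$$

Under the hypotheses of the theorem, $L=\log p$ and $s^2\le ns\le p^{1/(1+\epsilon)}$.

*Priors 1 and 2.* We have $m\vartheta^2\le Cc_0^4$ under prior 1 and $m\vartheta^2\le Cc_0^4L$ under prior 2. In both cases $m\ge n^c$, so $\vartheta\to0$. Also, $N'\to\infty$.

Given the overlap $O$, which equals one under prior 1, the $Z_Q$ are independent sums of $O$ fair signs. Such a sum satisfies $\mathbb Ee^{xZ_Q}\le e^{x^2O/2}$, and $\mathbb Ee^{xZ_Q^2}\le(1-2xO)^{-1/2}$ when $0\le2xO<1$. Moreover, $\vartheta^2O/N'\le c_0^2\vartheta b^{2\gamma}\to0$. Cauchy–Schwarz now gives

$$
\mathbb E\big[\exp(\bar\pi\vartheta Z_Q+2\vartheta^2Z_Q^2/N')\mid O\big]\le e^{\vartheta^2O}(1-8\vartheta^2O/N')^{-1/4}\le e^{5\vartheta^2O}.
$$

Thus $1+\chi^2\le\mathbb E\exp(5m\vartheta^2O)$. Under prior 1, this is at most $\exp(Cc_0^4)$, which is arbitrarily close to one for small $c_0$. Under prior 2, (15) bounds it by $\exp\{s^2p^{Cc_0^4}/(p-2)\}$, which tends to one for small $c_0$.

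*Prior 3.* Here $0\le y\le1/2$, so $y+2y^2\le2y$. The $Z_Q$ are independent overlaps, $\vartheta\le Cc_0^2L$, and $m\le Cn/s$. By (14) and (15),

$$
1+\chi^2\le\prod_Q\mathbb Ee^{2\vartheta Z_Q}\le\exp\{Cns\,p^{Cc_0^2}/(p-2)\}\to1
$$

for small $c_0$.

For each class, use the prior corresponding to the larger of the two terms in its rate. Choosing $c_0$ small enough in terms of $\kappa$ and the fixed constants proves the theorem. ∎
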